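# THE REGULARIZATION THRESHOLD OF THE METRIC NEARNESS PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brickell, Dhillon, Sra, and Tropp solve $\ell_1$ metric nearness through a quadratic program that is exact when a parameter $\epsilon$ is small enough, and they ask for a value of $\epsilon$ that is guaranteed to work. This paper answers the question for unweighted symmetric inputs on $n$ points. If $V$ is the largest violation of a triangle inequality, the worst-case threshold is $2^{-\Theta(n^2)}/V$. An exponentially small parameter is needed even for integer inputs of size $O(n^2)$. On the other hand, every $\epsilon$ gives an $\ell_1$ error within a factor $\min\{1+\epsilon V/2,\ 3-6/n\}$ of the optimum. The constant $3-6/n$ is sharp, and the linear dependence on $\epsilon V$ is sharp for $2^{-\Omega(n^2)}\le\epsilon V\le1$. For the $\ell_\infty$ norm the threshold is polynomial: $\epsilon^{-1}\ge\binom n2\max_{ij}d_{ij}$ suffices, and this is asymptotically best possible. Finally, for the $\ell_2$ and regularized $\ell_1$ problems, triangle fixing in random order reduces the expected squared distance to the solution by any fixed factor in a number of sweeps independent of $n$.

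**Key words.** metric nearness, triangle inequality, exact regularization, triangle fixing, shortest paths

**AMS subject classifications.** 05C12, 54E35, 90C05, 90C20, 90C31

## 1. Introduction.

Measured dissimilarities often violate the triangle inequality, although the methods that use them assume it. Metric nearness repairs such data by finding the closest metric in a chosen norm. The $\ell_1$ norm is a natural choice when a few measurements are badly wrong, and the $\ell_\infty$ norm when all of them are slightly wrong.

The triangle fixing algorithms of Brickell, Dhillon, Sra, and Tropp [2] need a strictly convex objective, which neither norm provides. Their remedy is to add a quadratic term governed by a parameter $\epsilon$. By [2, Theorem 3.1], which rests on a result of Mangasarian [10], each input has some $\epsilon_0>0$ below which the modified problem returns an exact $\ell_1$ solution. That theorem gives no value for $\epsilon_0$ and no information about larger $\epsilon$. The authors report that $\epsilon^{-1}\approx\max_{ij}d_{ij}$ works on random inputs, and they leave a guaranteed choice as an open problem.

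Section 1.1 summarizes our answer, and section 2 states it precisely. Section 3 bounds the entries and the dual variables of a nearest metric. Sections 4 and 5 treat the $\ell_1$ and $\ell_\infty$ norms, and section 6 gives an application to triangle fixing. Section 7 discusses open problems and related work. One combinatorial construction is deferred to the appendix.

**1.1. Contributions of this paper.** We replace the existence statement of [2] by bounds that cover every value of $\epsilon$. All results concern complete, symmetric, unweighted inputs.

For $\ell_1$ we give an explicit safe parameter, and we show that its size $2^{-\Theta(n^2)}/V$ cannot be avoided. In particular, the empirical rule of [2] is not exact in general, although we show that it always comes within a factor $3/2$ of the optimum. We also determine the worst-case relative excess error up to an absolute constant whenever $\epsilon V\ge2^{-\lfloor n/32\rfloor^2}$ and $n\ge32$. For $\ell_\infty$ we determine the worst-case threshold up to a factor $1+o(1)$.

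The closest earlier results apply to general linear programs. One expresses the threshold as a maximum over the vertices of the feasible polytope [7]. Another gives an approximation factor in terms of an assumed bound on an optimal solution [13]. Neither determines how the threshold for metric nearness depends on $n$.

## 2. Problem formulation.

Let $n\ge3$ and $N=\binom n2$. We regard a symmetric matrix with zero diagonal as a vector in $\mathbb R^N$ indexed by pairs $q$. A *dissimilarity* is a nonnegative vector $d$. For a triple $t=(i,k,j)$ of distinct points, identified with $(j,k,i)$, put
$$v_t(x)=\langle a_t,x\rangle=x_{ij}-x_{ik}-x_{kj}.$$
The vector $x$ is a *metric* if $v_t(x)\le0$ for all $t$. This implies $x\ge0$, and zero distances are allowed. A triple is *tight* if $v_t(x)=0$ and *violated* if $v_t(x)>0$.

A change $e$ is *feasible* if $d+e$ is a metric, and $\mathrm{OPT}_p$ is the least $\ell_p$ norm of a feasible change. We write $u_+=\max\{u,0\}$ and $u_-=\max\{-u,0\}$, and we set
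$$\Delta=\max_q d_q,\qquad V=\max_t v_t(d)_+ .$$
Then $V\le\Delta$, and one pass over the triples computes $V$. Since $v_t(d)\le-\langle a_t,e\rangle$ for feasible $e$, we also have $V\le3\,\mathrm{OPT}_\infty$.

**2.1. The quadratic program for the $\ell_1$ norm.** The program of [2, Theorem 3.1] minimizes $\|e\|_2^2+\|f+\epsilon^{-1}\mathbf 1\|_2^2$ over feasible $e$ and $f\ge|e|$. At the optimum $f=|e|$, so the program is equivalent to
$$\text{minimize}\quad \|e\|_2^2+\epsilon^{-1}\|e\|_1\quad\text{over feasible } e. \tag{2.1}$$
Let $e(\epsilon)$ be its unique solution. Let $e^*$ be the $\ell_1$-optimal change of least Euclidean norm.

**THEOREM 2.1 ($\ell_1$ threshold).** *For every dissimilarity and every $\epsilon>0$, the following hold.*

(a) *$\|e(\epsilon)\|_\infty\le V$, and*
$$\|e(\epsilon)\|_1\le\min\{1+\epsilon V/2,\ 3-6/n\}\,\mathrm{OPT}_1 .$$
*For each $n$, no constant smaller than $3-6/n$ is valid for all inputs and all $\epsilon$.*

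(b) *If $\epsilon V\le2^{-N-1}$, then $e(\epsilon)=e^*$.*

*Conversely, let $n\ge32$ and $m=\lfloor n/32\rfloor$.*

(c) *For each $\epsilon\ge2^{-m^2}$ there is a dissimilarity with $V=1$ and a unique $\ell_1$ solution such that*
$$\|e(\epsilon)-e^*\|_\infty\ge\frac1{60},\qquad \|e(\epsilon)\|_1\ge\Bigl(1+\frac{\min\{1,\epsilon\}}{2200}\Bigr)\mathrm{OPT}_1 .$$

(d) *There is a dissimilarity with integer entries of size $O(n^2)$ for which $e(\epsilon)$ is not $\ell_1$-optimal at any $\epsilon\ge2^{-m^2}$.*

Replacing $(d,\epsilon)$ by $(cd,\epsilon/c)$ multiplies the solution by $c$. The normalization $V=1$ in (c) is therefore only a choice of units.

**2.2. The quadratic program for the $\ell_\infty$ norm.** The same regularization, applied to the linear program [2, (2.8)], gives
$$\text{minimize}\quad \|e\|_2^2+(\|e\|_\infty+\epsilon^{-1})^2\quad\text{over feasible } e. \tag{2.2}$$
Let $\hat e(\epsilon)$ be its solution. If $\hat e(\epsilon)$ is $\ell_\infty$-optimal, then it is the $\ell_\infty$-optimal change of least Euclidean norm.

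**THEOREM 2.2 ($\ell_\infty$ threshold).** *For every dissimilarity and every $\epsilon>0$ we have $\|\hat e(\epsilon)\|_\infty\le(3-6/n)\,\mathrm{OPT}_\infty$. If $\epsilon^{-1}\ge N\Delta$, then $\hat e(\epsilon)$ is $\ell_\infty$-optimal. Conversely, for each $n\ge8$ there is a dissimilarity for which optimality requires $\epsilon^{-1}\ge(1-O(n^{-1/3}))N\Delta$.*

## 3. The size of the changes and of the dual variables.

Fixing one triangle can worsen its neighbors, so corrections might be expected to accumulate. This section shows that they do not.

**3.1. An inequality on four points.** Fix $x\ge0$, a violated triple $t=(i,k,j)$, and a fourth point $l$. For each side $q\in\{ij,ik,kj\}$ define
$$\sigma_{q,l}=\sum_{t'}\langle a_t,a_{t'}\rangle\,v_{t'}(x)_+ ,$$
where $t'$ runs over the three triples on the points of $q\cup\{l\}$. Each inner product is $\pm1$.

For two triples on the same three points, the values of $v$ add up to $-2$ times an entry of $x$. Hence at most one of the three is violated, and $|\sigma_{q,l}|$ is its violation, or zero if there is none.

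**LEMMA 3.1 (four points).** *In this setting,*
$$\sigma_{ij,l}+\sigma_{ik,l}+\sigma_{kj,l}\ \ge\ \min\{v_t(x),\ \max_q|\sigma_{q,l}|\}.$$

*Proof.* Call $t'$ *aligned* if $\langle a_t,a_{t'}\rangle=1$ and *opposed* otherwise. Every aligned $t'$ on $q\cup\{l\}$ satisfies $\sigma_{q,l}\ge v_{t'}(x)$. This is clear if no opposed triple on these points is violated. If an opposed $t''$ is violated, then $\sigma_{q,l}=-v_{t''}(x)\ge v_{t'}(x)$.

If all three $\sigma_{q,l}$ are nonnegative, the lemma is immediate. Otherwise $\sigma_{q,l}=-v_{t''}(x)$ for some side $q$ and some opposed $t''$. Up to exchanging $i$ and $j$, the triple $t''$ is $(i,j,l)$ or $(i,l,k)$. We have the identities
$$v_{ikj}+v_{ijl}=v_{ikl}+v_{kjl},\qquad v_{ikj}+v_{ilk}=v_{ilj}+v_{lkj}.$$
In each identity, the triples on the right are aligned and belong to the two sides $q',q''$ other than $q$. Thus $v_t(x)-\sigma_{q,l}\le\sigma_{q',l}+\sigma_{q'',l}$. $\square$

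**THEOREM 3.2 (entries and multipliers).** *Let $\varphi:\mathbb R\to\mathbb R$ be even and strictly convex, and let $e$ minimize $\sum_q\varphi(e_q)$ over feasible changes.*

(i) *$\|e\|_\infty\le V$. If $\varphi(u)=u^2/2$, then $\|e\|_\infty\le(1-2/n)V$.*

(ii) *There is $z\ge0$, supported on the tight triples of $d+e$, such that $F=-\sum_tz_ta_t$ satisfies $F_q\in\partial\varphi(e_q)$ for all $q$ and $3\|z\|_2^2\le\|F\|_2^2$.*

*Proof.* We first prove the inequalities for a penalized problem. For $\mu>0$, let $x$ be the unique minimizer over $\mathbb R^N$ of
$$\sum_q\varphi(x_q-d_q)+\frac\mu2\sum_t v_t(x)_+^2 .$$
Replacing $x$ by $x_+$ increases no term, so $x\ge0$. Put $e'=x-d$, $z_t=\mu v_t(x)_+$, and $F=-\sum_t z_ta_t$. Optimality gives $F_q\in\partial\varphi(e'_q)$.

If $z_t>0$, the other two triples on the same points are not violated. Therefore
$$S_t:=-\langle a_t,F\rangle=3z_t+\mu\sum_{l\notin t}\sum_q\sigma_{q,l}. \tag{3.1}$$
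By Lemma 3.1 every inner sum is nonnegative. Hence
$$\|F\|_2^2=\sum_tz_tS_t\ge3\|z\|_2^2. \tag{3.2}$$

Now fix $q$ with $e'_q\ne0$. Then $F_q$ is nonzero and has the sign of $e'_q$. Let $I$ be the set of violated triples whose contribution to $F_q$ has that sign. These triples have different third points, so $|I|\le n-2$. Also $\sum_{t'\in I}z_{t'}\ge|F_q|$.

Choose $t\in I$ with $z_t$ largest. By Lemma 3.1, the third point of each other $t'\in I$ contributes at least $\min\{z_t,z_{t'}\}=z_{t'}$ to (3.1). Thus
$$S_t\ge|F_q|+2z_t\ge\frac n{n-2}|F_q|. \tag{3.3}$$

Let $q',q''$ be the other sides of $t$, and let $s',s''$ be the corresponding entries of $-a_t$. Since $S_t=|F_q|+s'F_{q'}+s''F_{q''}$, inequality (3.3) gives $s'F_{q'}>-s''F_{q''}$. The subdifferential $\partial\varphi$ is odd and monotone, so $s'e'_{q'}\ge-s''e'_{q''}$. It follows that
$$V\ge v_t(d)=v_t(x)-\langle a_t,e'\rangle\ge|e'_q|+s'e'_{q'}+s''e'_{q''}\ge|e'_q|.$$
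When $\varphi(u)=u^2/2$ we have $F=e'$, and the same computation gives $V\ge S_t\ge\frac n{n-2}|e'_q|$.

Finally let $\mu\to\infty$. The penalized minimum never exceeds $\sum_q\varphi(e_q)$. Hence $e'$ stays bounded, and each of its limit points is feasible and optimal. So $e'\to e$, which proves (i). The vectors $F$ stay bounded, and by (3.2) so do the vectors $z$. Any limit point of $z$ satisfies (ii). $\square$

**3.2. The $\ell_2$ solution in the other two norms.** Let $\bar e$ be the $\ell_2$-optimal change, and put $c_n=3-6/n$. A duality argument turns the entrywise bound into an $\ell_1$ bound.

**LEMMA 3.3 (the $\ell_2$ solution).** *We have $\|\bar e\|_\infty\le c_n\mathrm{OPT}_\infty$ and $\|\bar e\|_1\le c_n\mathrm{OPT}_1$. Both bounds are attained for every $n$.*

*Proof.* The first bound follows from Theorem 3.2(i) and $V\le3\,\mathrm{OPT}_\infty$.

Both sides of the second bound are continuous in $d$, so we may assume that $\eta=\min_qd_q>0$. Let $x=d+\bar e$. The entrywise maximum of $x$ and $\eta$ is a metric that is no farther from $d$ in any entry. By uniqueness, $x\ge\eta$.

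Let $K$ be the cone generated by the vectors $-a_t$ with $t$ tight at $x$. The optimality conditions give $\bar e\in K$. Let $s=\operatorname{sgn}\bar e$, and let $k$ be the Euclidean projection of $s$ onto $K$. Then
$$\langle s-k,k'\rangle\le0\quad(k'\in K),\qquad \langle s-k,k\rangle=0. \tag{3.4}$$

For small $\delta>0$, the vector $d'=x-\delta s$ is a dissimilarity, and by (3.4) the vector $x'=x+\delta(k-s)$ is a metric. Every metric $y$ satisfies $\langle k,y\rangle\ge0$, whereas $\langle k,x\rangle=\langle k,x'\rangle=0$. Since $x'-d'=\delta k$, the metric $x'$ is the $\ell_2$ solution for $d'$. The first bound, applied to $d'$, gives
$$\delta\|k\|_\infty\le c_n\|x-d'\|_\infty\le c_n\delta.$$
Consequently, for every metric $y$,
$$\|\bar e\|_1=\langle s,\bar e\rangle\le\langle k,\bar e\rangle=-\langle k,d\rangle\le\langle k,y-d\rangle\le c_n\|y-d\|_1 .$$

For sharpness take $d_{12}=1$ and all other entries zero. The change $-\frac1n\sum_{j\ge3}a_{(1,j,2)}$ is feasible and makes the triples $(1,j,2)$ tight, so it equals $\bar e$. Its norms are $\|\bar e\|_1=c_n$ and $\|\bar e\|_\infty=c_n/3$. The zero metric shows that $\mathrm{OPT}_1\le1$. The metric with $x_{12}=2/3$ and all other entries $1/3$ shows that $\mathrm{OPT}_\infty\le1/3$. $\square$

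## 4. The threshold for the $\ell_1$ norm.

**4.1. Upper bounds.** Exactness follows from a standard determinant estimate. Section 3 supplies the scale $V$ and the constant $c_n$.

*Proof of Theorem 2.1(a) and (b).* We first show that
$$e(\epsilon)=e^*\quad\text{whenever}\quad\epsilon^{-1}\ge2\cdot3^{(N-1)/2}\|e^*\|_2. \tag{4.1}$$
Let $e$ be feasible, and choose a closed orthant containing $e-e^*$. Let $C$ be the set of $r$ in this orthant with $\langle a_t,r\rangle\le0$ for all $t$ tight at $d+e^*$. This is a pointed polyhedral cone containing $e-e^*$. On $C$, the directional derivative $\psi(r)$ of $\|\cdot\|_1$ at $e^*$ is linear with coefficients $\pm1$.

Each extreme ray of $C$ spans the kernel of a matrix $H$ formed by $N-1$ independent constraint rows. The signed maximal minors of $H$ give an integer generator $r$ of the ray. By the Cauchy–Binet formula and Hadamard's inequality,
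$$\|r\|_2^2=\det(HH^T)\le3^{N-1}.$$

Optimality of $e^*$ gives $\psi(r)\ge0$. If $\psi(r)=0$, then $e^*+\delta r$ is $\ell_1$-optimal for small $\delta>0$, so $\langle e^*,r\rangle\ge0$. Otherwise $\psi(r)\ge1$. In both cases, the hypothesis of (4.1) yields
$$2\langle e^*,r\rangle+\epsilon^{-1}\psi(r)\ge0 .$$
By linearity this holds for $r=e-e^*$, and convexity proves (4.1).

Theorem 3.2 with $\varphi(u)=u^2+\epsilon^{-1}|u|$ gives $\|e(\epsilon)\|_\infty\le V$ for every $\epsilon$. By (4.1), also $\|e^*\|_\infty\le V$. Since $N3^{N-1}\le4^N$, the lower bound on $\epsilon^{-1}$ in (4.1) is at most $2^{N+1}V$. This proves (b).

For (a), write $e=e(\epsilon)$. The optimality condition for (2.1), tested against $e^*$, gives
$$\epsilon^{-1}(\|e\|_1-\|e^*\|_1)\le2\langle e,e^*-e\rangle\le\tfrac12\|e^*\|_2^2\le\tfrac12V\|e^*\|_1 .$$
Moreover $\|e\|_2\ge\|\bar e\|_2$, so optimality in (2.1) forces $\|e\|_1\le\|\bar e\|_1\le c_n\mathrm{OPT}_1$. As $\epsilon\to\infty$ we have $e(\epsilon)\to\bar e$, so the constant is sharp by Lemma 3.3. $\square$

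**4.2. Lower bounds.** We seek a feasible direction along which the Euclidean norm falls by a constant while the $\ell_1$ norm rises by only $2^{-L}$. The direction comes from a chain of $L$ small graphs, each of which halves a dual variable. To reach $L=\Omega(n^2)$, these graphs must share vertices. The sharing creates many unwanted triangles, which we keep slack by means of edge weights.

**LEMMA 4.1 (halving chain).** *Let $1\le L\le m^2$. There is a properly $3$-colored graph $G$ on at most $32m$ vertices, with integer edge weights $\omega_q$ of absolute value $O(m^2)$ and a set of edges called active, that has the following properties.*

(i) *The total weight $\omega(t)$ of each triangle is $0$ or at least $2$. We call the triangles of weight $0$ null. Every inactive edge lies in exactly one null triangle.*

(ii) *The incidence matrix $B$, with rows indexed by null triangles and columns by active edges, is square and invertible. All entries of $B^{-1}$ lie in $[-1,1]$.*

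(iii) *There is a vector $z$ with entries in $[2^{-L},1-2^{-L}]$ such that $B^Tz=\mathbf 1$.*

(iv) *There is a vector $y$ on the active edges, with entries in $[-1,1]$ and some entry equal to $-1$, such that*
$$By\ge0,\qquad \sum_qy_q=2^{1-L},\qquad \|y\|_2^2\ge9,\qquad \|y_-\|_2^2\ge\tfrac49\|y\|_2^2,\qquad \|y_-\|_1\le20 .$$

The proof is given in the appendix.

*Proof of Theorem 2.1(c) and (d).* Add isolated vertices to $G$ until there are $n$. Call an edge *long* if it joins colors $0$ and $2$, and *short* otherwise. Each triangle of $G$ has exactly one long edge. Put $\Lambda=3\max_q|\omega_q|+10$ and
$$x_q=\begin{cases}4\Lambda-\omega_q& q\text{ long},\\ 2\Lambda+\omega_q& q\text{ short},\\ 3\Lambda& q\text{ not an edge}.\end{cases}$$
Identify each triangle of $G$ with the triple $(i,k,j)$ in which $ij$ is long. These triples have $v_t(x)=-\omega(t)$, and all other triples have $v_t(x)\le-10$.

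Extend $y$ by zero to all pairs, and let $u^\circ$ be either $y_-$ or its entrywise ceiling $\lceil y_-\rceil$. Let $s_q=-1$ on long edges and $s_q=1$ elsewhere. Define the input by
$$d_q=x_q-s_qu^\circ_q .$$
Its entries are positive. Write changes as $e_q=s_qu_q$, so that $e$ and $u$ have the same norms. For a triangle $t$ of $G$,
$$v_t(d+e)=-\omega(t)-\sum_{q\in t}(u_q-u^\circ_q). \tag{4.2}$$
No other triple is violated when $\|u-u^\circ\|_\infty\le1$. In particular, $u^\circ$ is feasible.

*The $\ell_1$ solution.* Let $u$ be feasible and $r=u-u^\circ$. By (4.2), $\rho_t=\sum_{q\in t}r_q\ge0$ for every null $t$. Put
$$\Sigma=\sum_{t\text{ null}}\rho_t+\sum_{q\text{ not active}}|u_q| .$$
For an inactive edge $q$, let $t(q)$ be its null triangle. Property (iii) gives
$$\sum_{q\text{ active}}r_q=\sum_{t\text{ null}}z_t\rho_t-\sum_{q\text{ inactive edge}}z_{t(q)}u_q .$$
Since $z_t$ and $1-z_t$ are both at least $2^{-L}$, we obtain
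$$\|u\|_1-\|u^\circ\|_1\ge\sum_{q\text{ active}}r_q+\sum_{q\text{ not active}}|u_q|\ge2^{-L}\Sigma.$$
The restriction $r'$ of $r$ to the active edges satisfies $\|Br'\|_1\le\Sigma$ by (i), so $\|r'\|_\infty\le\Sigma$ by (ii). The other entries of $r$ are also at most $\Sigma$ in absolute value. Hence
$$\|u\|_1-\|u^\circ\|_1\ge2^{-L}\|u-u^\circ\|_\infty. \tag{4.3}$$
Thus $u^\circ$ is the unique $\ell_1$ solution.

*A better point for the quadratic program.* The vector $u'=u^\circ+y/2$ is nonnegative. It is feasible by (4.2), because $By\ge0$ and the triangles that are not null have $\omega(t)\ge2$. By (iv), $\|u'\|_1=\|u^\circ\|_1+2^{-L}$ and
$$\|u'\|_2^2-\|u^\circ\|_2^2=\langle u^\circ,y\rangle+\tfrac14\|y\|_2^2\le\bigl(-\tfrac49+\tfrac14\bigr)\|y\|_2^2\le-\tfrac74 .$$
If $\epsilon\ge2^{-L}$, then $u'$ improves on $u^\circ$ in (2.1) by at least $3/4$. Let $u$ correspond to $e(\epsilon)$. Since $\|u\|_1\ge\|u^\circ\|_1$,
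$$\tfrac34\le\|u^\circ\|_2^2-\|u\|_2^2\le2\langle u^\circ,u^\circ-u\rangle\le2\|u^\circ\|_1\|u-u^\circ\|_\infty. \tag{4.4}$$
In particular $u\ne u^\circ$. The choice $L=m^2$, $u^\circ=\lceil y_-\rceil$ proves (d).

For (c), take $u^\circ=y_-$ and $L=\max\{1,\lceil\log_2\epsilon^{-1}\rceil\}$. Then $L\le m^2$ and $\epsilon\ge2^{-L}\ge\frac12\min\{1,\epsilon\}$.

We check that $V=1$ by setting $u=0$ in (4.2). On a null triangle the three values of $y$ lie in $[-1,1]$ and have nonnegative sum, so their negative parts add up to at most $1$. Equality holds on a null triangle containing an entry $-1$. Any other triangle has violation at most $3-2=1$.

Finally, $\mathrm{OPT}_1=\|y_-\|_1\le20$, so (4.4) gives $\|u-u^\circ\|_\infty\ge3/160>1/60$. By (4.3), the relative excess in the $\ell_1$ norm is at least $2^{-L}\cdot3/3200\ge\min\{1,\epsilon\}/2200$. $\square$

*Remarks.* Since $V\le\Delta$, the empirical choice $\epsilon=1/\Delta$ always gives a factor of at most $3/2$. By (d), however, no rule of the form $\epsilon=1/\mathrm{poly}(n,\Delta)$ is exact on all integer inputs. For relative accuracy $\delta$, the choice $\epsilon=2\delta/V$ suffices for every $n$.

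## 5. The threshold for the $\ell_\infty$ norm.

A nearly optimal $\ell_\infty$ solution can be moved to an optimal one by a shortest path computation that changes each entry only slightly. This rules out the behavior of section 4.2.

*Proof of Theorem 2.2.* Comparing with $\bar e$ in (2.2) gives $\|\hat e(\epsilon)\|_\infty\le\|\bar e\|_\infty$. The first claim now follows from Lemma 3.3.

Let $\epsilon^{-1}\ge N\Delta$ and $\zeta=\mathrm{OPT}_\infty$. If $\zeta=0$, then $\hat e(\epsilon)=0$. Otherwise, consider a feasible $e$ with $\|e\|_\infty=\zeta+\delta$ and $\delta>0$. Put $x=d+e$ and $\kappa=\Delta/\zeta$. Give each pair the length
$$\min\{d_q+\zeta,\ x_q+\kappa\delta\},$$
and let $x'$ be the resulting shortest path metric. Call $q$ *capped* if its length is $d_q+\zeta$. A capped pair has length at least $\zeta$ and at least $x_q-\delta$.

Consider a path from $i$ to $j$ with $h$ capped edges. Its length is at least $d_{ij}-\zeta$, as three cases show.

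1. If all its edges are capped, their lengths dominate the entries of an $\ell_\infty$-optimal metric, whose $ij$ entry is at least $d_{ij}-\zeta$.
2. If $h\ge\kappa-1$, its length is at least $h\zeta\ge\Delta-\zeta$.
3. Otherwise, its length is at least $x_{ij}+(\kappa-h)\delta\ge x_{ij}+\delta\ge d_{ij}-\zeta$.

The length is also at least $\min\{d_{ij},x_{ij}-\kappa\delta\}$. Indeed, it is at least $\Delta$ if $h\ge\kappa$, and it is always at least $x_{ij}-h\delta$.

Together with the upper bound given by the direct edge, these estimates show that $e'=x'-d$ satisfies
$$|e'_q|\le\min\{\zeta,\ |e_q|+\kappa\delta\}.$$
Hence $(e'_q)^2-e_q^2\le2\zeta\kappa\delta=2\Delta\delta$. Replacing $e$ by $e'$ changes the objective (2.2) by at most
$$2N\Delta\delta-\delta(2\zeta+\delta+2\epsilon^{-1})<0 .$$
So $e\ne\hat e(\epsilon)$, which proves the second claim.

For the converse, let $h=\lfloor n^{1/3}\rfloor\ge2$. Form a tree from $h$ paths of $h-1$ edges that share a root. Attach the remaining points as leaves to the outer ends of these paths, as evenly as possible. Let $x$ be the unit-length tree metric. Call a pair *far* if it consists of leaves attached to different paths. Far pairs have $x_q=2h$, and their number is $P=(1-O(n^{-1/3}))N$.

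Set $d_q=0$ on tree edges, $d_q=2h+1=\Delta$ on far pairs, and $d_q=x_q$ elsewhere. A far pair and its tree path form a cycle of $2h+1$ pairs, whose absolute changes must add up to at least $2h+1$. Hence $\mathrm{OPT}_\infty=1$, attained by $x$. Every optimal change equals $1$ on tree edges and $-1$ on far pairs, so $x-d$ is the one of least Euclidean norm.

Along the metrics $(1+\delta)x$, the right derivative of (2.2) at $\delta=0$ is
$$2(n-1)-4hP+2(1+\epsilon^{-1}).$$
Optimality of $\hat e(\epsilon)$ therefore requires $\epsilon^{-1}\ge2hP-n=(1-O(n^{-1/3}))N\Delta$. $\square$

## 6. An application to triangle fixing.

Algorithms 3.1 and 3.2 of [2] are instances of Hildreth's method [8] for projecting a point $g^0$ onto a polyhedron $\{g:\langle p_i,g\rangle\le\beta_i,\ 1\le i\le T\}$. In the first, $g=e$ and $g^0=0$. In the second, $g=(e,f)$ and $g^0=(0,-\epsilon^{-1}\mathbf 1)$.

The method keeps $g=g^0-\sum_iy_ip_i$, starting from $y=0$. A step at constraint $i$ adds to $y_i$ the amount
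$$\theta_i=\max\{(\langle p_i,g\rangle-\beta_i)/\|p_i\|_2^2,\ -y_i\}.$$
A step takes constant time, and a *sweep* consists of $T=O(n^3)$ steps.

**THEOREM 6.1 (number of sweeps).** *Suppose that each step selects its constraint independently and uniformly at random. Let $g^*$ be the projection, and let $g$ be the iterate after $s$ sweeps. Then*
$$\mathbb E\,\|g-g^*\|_2^2\le\frac{C}{1+s}\,\|g^0-g^*\|_2^2,$$
*where $C=2$ for the $\ell_2$ problem and $C=5$ for the regularized $\ell_1$ problem with any $\epsilon>0$.*

*Proof.* We use the potential argument for randomized coordinate descent, as in [9]. The new ingredient is the bound on the multipliers in Theorem 3.2(ii).

Let $R=\|g^0-g^*\|_2$, let $y^*$ be a vector of optimal multipliers, and put
$$h(y)=\tfrac12\Bigl\|\sum_iy_ip_i\Bigr\|_2^2-\sum_iy_i(\langle p_i,g^0\rangle-\beta_i).$$
Then $\partial_ih=\beta_i-\langle p_i,g\rangle$, and a step minimizes $h$ over $y_i\ge0$. By complementary slackness, the gap $\gamma=h(y)-h(y^*)$ is at least $\frac12\|g-g^*\|_2^2$, with equality at $y=0$.

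Let $\Psi=\gamma+\frac12\sum_i\|p_i\|_2^2(y_i-y_i^*)^2$. A step at $i$ changes $\Psi$ by
$$(\|p_i\|_2^2\theta_i+\partial_ih)(y_i+\theta_i-y_i^*)-(y_i-y_i^*)\,\partial_ih .$$
The first product is nonpositive: either its first factor vanishes, or that factor is positive and $y_i+\theta_i=0$. By convexity, the expected change is therefore at most $-\gamma/T$. Since $\gamma$ never increases and $\gamma\le\Psi$, after $sT$ steps $(1+s)\mathbb E\gamma$ is at most the initial value of $\Psi$. Thus
$$(1+s)\,\mathbb E\|g-g^*\|_2^2\le R^2+\sum_i\|p_i\|_2^2(y_i^*)^2 .$$

For the $\ell_2$ problem, Theorem 3.2(ii) supplies multipliers for which the last sum is $3\|z\|_2^2\le\|\bar e\|_2^2=R^2$.

For the $\ell_1$ problem, let $e=e(\epsilon)$, so that $R^2=\|e\|_2^2+\||e|+\epsilon^{-1}\mathbf 1\|_2^2$. Take $z$ and $F$ from Theorem 3.2(ii) with $\varphi(u)=u^2+\epsilon^{-1}|u|$. Define multipliers $\lambda$ and $\pi$ for the constraints $-e-f\le0$ and $e-f\le0$ by
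$$\pi-\lambda=F-e,\qquad \pi+\lambda=|e|+\epsilon^{-1}\mathbf 1 .$$
Because $F_q\in\partial\varphi(e_q)$, these are nonnegative, and $(z,\lambda,\pi)$ satisfies the optimality conditions. Now $3\|z\|_2^2\le\|F\|_2^2\le2R^2$ and $2\|\lambda\|_2^2+2\|\pi\|_2^2\le2R^2$. This gives $C=5$. $\square$

*Remarks.* The bound agrees with the cubic running times observed in [2]. It controls the distance to the solution, and the iterates themselves need not be metrics.

## 7. Discussion.

Quadratic regularization behaves very differently in the two polyhedral norms. For $\ell_\infty$, a parameter of inverse polynomial size gives an exact solution. For $\ell_1$, exactness can require $\epsilon$ to be exponentially small in the number of matrix entries, although any fixed accuracy is reached with $\epsilon V$ independent of $n$.

**7.1. Open problems.** The constants in the exponents of Theorem 2.1(b) and (c) are far apart, and we have not tried to optimize them. We do not know whether the lower bound $2^{\Omega(n^2)}$ on $\epsilon^{-1}$ persists for integer inputs of bounded size. We also do not know whether Theorem 6.1 holds for the cyclic order used in [2].

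**7.2. Related work.** Exact quadratic regularization of linear programs is studied in [10], and Friedlander and Tseng [6] treat general convex programs. González-Sanz and Nutz [7] give a formula for the threshold in terms of the vertices of a polytope and apply it to optimal transport. Our estimate (4.1) is a routine argument of the same kind, and the substance of the $\ell_1$ threshold result is the matching lower bound. Average-case thresholds for linear programs are considered in [5].

For metric constraints, Veldt, Gleich, Wirth, and Saunderson [13] prove approximation guarantees for the regularized program when an optimal solution has entries in a known range. The bound $1+\epsilon V/2$ follows their approach, with Theorem 3.2 showing that the range can be taken to be $V$. Tang, Jiang, and Wang [12] note the difficulty of choosing the parameter and develop a different algorithm.

Fan [4] shows that every exact $\ell_1$ solution changes at most a constant multiple of the minimum number of entries. That proof also controls a well-chosen dual solution, by an entropy argument on cycles. The use of shortest paths to find a metric within entrywise bounds, which underlies section 5, appears in [2, Lemma 4.1] and [4, Lemma 5].

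Our construction borrows two devices. Linear vertex labels pack many edge-disjoint copies of a small graph, as in the work of Ruzsa and Szemerédi [11]. Expanding the square of a sum into edge weights is a device of Abboud, Lewi, and Williams [1]. That three-index incidence systems can have complicated solutions is known from De Loera and Onn [3].

## Appendix. Proof of Lemma 4.1.

**A.1. The template.** We first define a fixed graph $\Gamma$. Its *band* has vertices $g_0,\dots,g_8$, with indices modulo $9$, and triangles $R_h=\{g_h,g_{h+1},g_{h+2}\}$ for $0\le h\le8$. It also has two *wires*. Each wire is a sequence $w_0,\dots,w_{10}$ with
$$w_0=g_6,\qquad w_1=g_4,\qquad w_9=g_0,\qquad w_{10}=g_1,$$
and with seven new vertices $w_2,\dots,w_8$ of its own. Its triangles are $W_h=\{w_h,w_{h+1},w_{h+2}\}$ for $0\le h\le8$.

The edges of $\Gamma$ are the sides of these $27$ triangles. Giving $g_h$ and $w_h$ the color $h\bmod3$ is a consistent and proper coloring.

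The graph $\Gamma$ has no other triangles. Within the band, three steps from $\{\pm1,\pm2\}$ add up to $0$ modulo $9$ only if they add up to $0$. A new vertex $w_h$ has only the neighbors $w_{h\pm1},w_{h\pm2}$, and two of these are adjacent only when their indices differ by at most $2$.

**A.2. The chain.** A vertex of $G$ is a vertex of $\Gamma$ together with an integer label. For $1\le j\le L$, write $j-1=\alpha_j+m\beta_j$ with $0\le\alpha_j,\beta_j<m$. Let
$$b_h(j)=\alpha_j,\quad\beta_j,\quad-\alpha_j-\beta_j\qquad\text{for } h\equiv0,1,2\pmod3,\text{ respectively}.$$

*Band $j$* is the copy of the band in which $g_h$ has label $b_h(j)$. For $j<L$, *wire $j$* is a copy of the first wire if $\beta_{j+1}=\beta_j$, and of the second wire otherwise. In it, $w_h$ has label $b_h(j)$ for $h\le4$ and label $b_h(j+1)$ for $h\ge5$. Thus wire $j$ starts at the edge $g_6g_4$ of band $j$ and ends at the edge $g_0g_1$ of band $j+1$.

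Let $G$ be the union of these copies, and call the copies of $R_h$ and $W_h$ *designated*. Fourteen vertices of $\Gamma$ have color $0$ or $1$ and receive at most $m$ labels each. The other nine receive fewer than $2m$ labels each. So $G$ has at most $32m$ vertices.

The shift $(\alpha_{j+1}-\alpha_j,\beta_{j+1}-\beta_j)$ is $(1,0)$ for the first wire and $(1-m,1)$ for the second. This has two consequences.

First, the two labels on a copy of a given edge of $\Gamma$ determine the copy, because its ends have different colors. Hence the bands and wires share no edges except at the stated attachments.

Second, the label sum of a designated triangle depends only on the triangle $\tau$ of $\Gamma$ that it lies over. Call this sum $o_\tau$. It is zero unless $\tau$ is $W_3$ or $W_4$ of one of the wires, and always $|o_\tau|\le m$.

**A.3. The weights.** Give an edge with labels $a,b$ the initial weight $a^2+4ab+b^2$. A triangle with labels $a,b,c$ then has weight $2(a+b+c)^2$.

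For each wire of $\Gamma$ and each $h\in\{3,4\}$, put $o=o_{W_h}$ and make three corrections. Here $a,b,c$ denote the labels at $w_h,w_{h+1},w_{h+2}$.

1. Add $2o^2-4o(a+c)$ to every edge over $w_hw_{h+2}$.
2. Add $-4ob$ to every edge over $w_{h+1}w_{h+2}$.
3. Add $4ob$ to every edge over $w_{h+1}w_{h+3}$.

These corrections affect only triangles over $W_h$ and $W_{h+1}$, and on the latter they cancel. Every triangle of $G$ lies over some triangle $\tau$ of $\Gamma$. If its labels are $a,b,c$, its weight is now
$$2(a+b+c-o_\tau)^2 .$$
All edge weights are integers of size $O(m^2)$, and designated triangles are null.

Conversely, consider a null triangle over $\tau=R_h$ or $\tau=W_h$. Its side over $g_hg_{h+2}$ or $w_hw_{h+2}$, respectively, belongs to a designated triangle over $\tau$. Both triangles have label sum $o_\tau$, so they coincide. The null triangles are therefore exactly the designated ones.

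Declare active the edges $g_hg_{h+1}$ of each band and the edges $w_hw_{h+1}$ of each wire, for $0\le h\le8$. Every other edge lies in exactly one designated triangle. This proves (i).

**A.4. The linear system.** Order the blocks as band $1$, wire $1$, band $2$, and so on. Each block has nine null triangles and nine active edges. The rows of a block involve only its own active edges, except that one row also involves one edge of the next block, if there is one. That row is $R_4$ for a band and $W_8$ for a wire. So $B$ is square and block triangular.

Consider a diagonal block whose right-hand side is $\rho$ in one row and zero in the others. For a wire, back substitution gives a solution with entries in $\{0,\pm\rho\}$. If the row is $W_8$, all nine entries are $\pm\rho$, with alternating signs. For a band, the equations form a cycle of odd length. The unique solution has five entries $\rho/2$ and four entries $-\rho/2$.

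Thus $B$ is invertible. When we solve from the last block backward with a unit right-hand side, each block passes to its predecessor a right-hand side supported in one row, equal to minus one of its own entries. Magnitudes never increase, which proves (ii).

In band $j$, set $z(R_h)=2^{-j}$ for even $h$ and $z(R_h)=1-2^{-j}$ for odd $h$. In wire $j$, set $z(W_h)=1-2^{-j}$ for even $h$ and $z(W_h)=2^{-j}$ for odd $h$. The edge $g_0g_1$ of band $j$ receives
$$2\cdot2^{-j}+(1-2^{-(j-1)})=1,$$
where the last term is zero for $j=1$. Every other active edge receives $2^{-j}+(1-2^{-j})=1$. This proves (iii).

Finally, let $y$ solve the system with right-hand side $2$ in row $R_0$ of band $L$ and zero elsewhere. Then $By\ge0$ and $\sum_qy_q=z^TBy=2^{1-L}$. The entries of $y$ have magnitude $2^{j-L}$ on band $j$ and on wire $j-1$. In each block, four or five of the nine entries are negative. Hence $y$ has an entry $-1$, $\|y\|_2^2\ge9$, $\|y_-\|_2^2\ge\frac49\|y\|_2^2$, and
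$$\|y_-\|_1\le10\sum_{j=1}^{L}2^{j-L}\le20 .$$
This proves (iv). $\square$
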